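# Online non-parametric detection of sparse and smooth changes in independent heterogeneous streams: minimax limits on every graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each node of a weighted graph emits a data stream of its own nature, and at an unknown time at most $s$ streams change their distribution. We call the change smooth when its node-wise sizes form a graph signal of small Laplacian energy. We determine, on every weighted graph and up to constant factors, the smallest such change that can be detected within a given delay at a fixed error level. The streams are independent, their densities are unknown and bounded, and changes are measured in finite localized dictionaries. The answer is a packing number: up to constants, the hardest changes are random selections from a family of disjoint smooth patches. For dictionaries of equal size, this number has a closed form on vertex-transitive graphs, and a polynomial-time detector with explicit thresholds attains it on every graph up to two logarithmic factors.

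## 1 Introduction

A monitoring system often receives one data stream per node of a network. The streams need not be of the same kind: one station may report a waveform and its neighbor a count. A disturbance typically reaches few nodes, and it reaches neighboring nodes with comparable strength. This paper asks what that knowledge is worth. On a given graph, what is the smallest change that any method can detect within a prescribed delay?

***Related work.*** De la Concha, Kalogeratos and Vayatis (2021) detect changes in heterogeneous streams by estimating node-wise likelihood-ratios under a Laplacian penalty. Unlike Ferrari and Richard (2020), they do not require the change to occupy one community. They prove convergence when there is no change, and leave open both the choice of the threshold and a framework for assessing how much the graph matters in a given problem. Their sequel (2023) assumes that all nodes share one input space.

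Minimax rates are classical for sparse alternatives without a graph, and for ellipsoids without sparsity (Baraud 2002; Ingster and Suslina 2003). Jia and Polyanskiy (2025) treat orthosymmetric convex classes. On graphs, the theory mostly concerns a Gaussian mean shift on a cluster. It includes sharp results on lattices (Arias-Castro, Candès and Durand 2011), overlap lower bounds (Addario-Berry et al. 2010), and upper bounds based on effective resistances or on the spectrum (Sharpnack, Krishnamurthy and Singh 2013; Sharpnack, Rinaldo and Singh 2016). We know of no matching bounds valid on all graphs for changes that are both sparse and Laplacian-smooth.

Our proofs borrow several ideas. Intersecting two independent non-expanding sets, and the related tensoring inequality, come from work on unique games (Arora et al. 2008; Bafna et al. 2021). Our rounding combines level truncation (Bakry et al. 1995), the Poisson construction of de Haan (1984), and a largest-value rule in the spirit of Louis et al. (2012). Local partitioning with rows of the resolvent follows Andersen, Chung and Lang (2006). One auxiliary step turns a large mean-to-norm ratio into a test. Nagda and Wein (2026) study such conversions in Gaussian models. We prove the version we need and claim no priority for the principle.

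***Main contributions.*** For independent streams with unknown bounded densities, and changes measured in finite localized dictionaries:

i) We show that the smallest detectable change, at a fixed error level, equals a packing number up to constants. The constants do not depend on the graph, the sparsity, the smoothness, or the dictionary sizes (Theorem 1).

ii) We derive this from a structural result. Any hard distribution over sparse smooth signals, however its members overlap, can be replaced by disjoint patches (Theorem 2).

iii) For equal dictionary sizes, we bound the packing number through the spectral profile of the graph. The bound is tight up to constants on vertex-transitive graphs (Corollary 1).

iv) For equal dictionary sizes, we give a polynomial-time detector with explicit thresholds that loses at most two logarithmic factors on every graph (Theorem 3).

## 2 Notation and definitions

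Let $G=(V,E,W)$ be an undirected graph with $N$ nodes, non-negative weights, degrees $d_v$, and combinatorial Laplacian $\mathcal L$. The energy of a graph signal $f$ is
$$\mathcal E(f)=f^\top\mathcal Lf=\sum_{\{u,v\}}W_{uv}(f_u-f_v)^2 .$$
The norm $\|\cdot\|$ is Euclidean, and operations on signals act node by node. The *spectral profile* (cf. Goel, Montenegro and Tetali 2006) is
$$\Lambda(m)=\min\{\mathcal E(f)/\|f\|^2:\ 0<|\operatorname{supp}f|\le m\}.$$

Node $v$ has its own sample space and reference probability $\mu_v$. It also has a dictionary $\phi_v=(\phi_{v,1},\dots,\phi_{v,L_v})$ of functions that are centered and orthonormal in $L^2(\mu_v)$. Its observation $y_{v,t}$ has $\mu_v$-density $p_v$ for $t<\tau$ and $p'_v$ for $t\ge\tau$. These densities are unknown, apart from being at most a known $B\ge2$. The change-point $\tau$ and the set $C=\{v:p_v\ne p'_v\}$ are unknown too. The *amplitude* of the change is the graph signal
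$$a_v=\|\delta_v\|,\qquad \delta_v=\int\phi_v\,(p'_v-p_v)\,d\mu_v .$$
An *$(s,\rho)$-change* is one with $|C|\le s$ and $\mathcal E(a)\le\rho$, where $1\le s\le N$ and $\rho>0$. Its *size* is $\|a\|^2$.

We impose smoothness on $a$ because the dictionaries of different nodes have no canonical identification. Indeed, $\mathcal E(a)$ is the minimum of $\sum W_{uv}\|O_u\delta_u-O_v\delta_v\|^2$ over all isometric embeddings $O_v$ into a common space.

This hypothesis is weaker than a bound on the penalty of de la Concha et al. (2021). When $p_v=1$, the function $g_v=\langle\delta_v,\phi_v\rangle$ is the projection of the centered likelihood-ratio on the dictionary. Then $\mathbb E(g_u(y_u)-g_v(y_v))^2\ge(a_u-a_v)^2$ under any joint law with these marginals. For independent nodes, their penalty reduces to $\sum_vd_va_v^2$. All our bounds concern the hypothesis $\mathcal E(a)\le\rho$.

## 3 Problem formulation and solution

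### 3.1 Detection problem

At each time, a detector decides from the data seen so far whether to raise an alarm. It is *$(n,\alpha)$-reliable at size $\epsilon^2$* if, for all admissible densities:

1. any $n$ consecutive times before the change contain an alarm with probability at most $\alpha$;
2. for every $\tau>n$ and every $(s,\rho)$-change of size at least $\epsilon^2$, the interval $[\tau,\tau+n)$ contains an alarm with probability at least $1-\alpha$.

Let $\epsilon_n^2$ be the infimum of the sizes at which a reliable detector exists.

### 3.2 Packing number

For non-negative signals, define
$$K_n(f,f')=\prod_{v\in V}\cosh\!\big(nf_vf'_v/L_v\big)^{L_v},\qquad K_n(f)=K_n(f,f).$$
This kernel bounds the correlation between the $n$-sample likelihood-ratios of two changes with amplitudes $f,f'$ and random directions.

A *family of patches* is a finite list of pairs $(f_j,\pi_j)$ with $f_j:V\to[0,1]$ and $\pi_j\in[0,1]$. The supports $T_j$ of the $f_j$ must be pairwise disjoint and have at most $s$ nodes each. One can read $\pi_j$ as the probability that patch $j$ is switched on. The family is a *packing* if
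$$\sum_j\pi_j|T_j|\le s,\qquad\sum_j\pi_j\mathcal E(f_j)\le\rho,\qquad\sum_j\pi_j^2\big(K_n(f_j)-1\big)\le1.\tag{1}$$
These conditions say that the resulting change is sparse, smooth, and hard to see. The *packing number* is
$$\mathcal R_n=\sup_{\text{packings}}\ \sum_j\pi_j\|f_j\|^2 .$$

### 3.3 Online detection

Both our detectors cut time into blocks of length $b=\lfloor n/2\rfloor$. At the end of each block from the third on, they run a test on the $b$ *difference vectors*
$$\big(\phi_v(y_{v,t})-\phi_v(y_{v,t-2b})\big)/\sqrt{2B},\qquad v\in V,$$
where $t$ ranges over that block.

Any $n$ consecutive times contain at most three tests. If $\tau>n$, one test in $[\tau,\tau+n)$ compares a block entirely after the change with a block entirely before it. A test of level $\alpha/3$ and power $1-\alpha$ therefore gives a reliable detector.

The test that attains Theorem 1 is built in Appendix A.4. The following simpler one is for $L_v\equiv L$.

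> **Algorithm 1: Resolvent scan detector**
>
> **Input:** $n,\alpha,\epsilon,\rho$. Set $k=\lceil8\log(6N/\alpha)\rceil$, $n'=\lfloor b/(2k)\rfloor$ and $\lambda=\epsilon^2/(256B\rho)$.
>
> **Templates.** Compute $P=(I+\lambda\mathcal L)^{-1}$. For each $v$, solve $\sum_u\min(P_{vu},\vartheta_v)=1/2$ and set $m_v=1/(2\vartheta_v)$. The templates are the signals $\psi^{(v)}=\min(1,P_{v\cdot}/\vartheta_v)$ and the indicators of the non-empty sets $U_m=\{v:m/2<m_v\le m\}$, for $m=1,2,4,\dots$
>
> **Online detection.** Form $k$ disjoint batches of $2n'$ difference vectors. In each batch, let $\xi,\xi'$ be the means of its two halves, and let $S_\psi=\sum_v\psi_v\langle\xi_v,\xi'_v\rangle$. Raise an alarm if some template $\psi$ has $S_\psi\ge2\sqrt{L\|\psi\|_1}/n'$ in at least half of the batches.

## 4 Theoretical analysis

**Assumption 1.** The observations $y_{v,t}$ are independent across nodes and time.

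**Assumption 2.** There is $M\ge1$ such that $\sum_l|\phi_{v,l}|\le M\sqrt{L_v}$ for every $v$.

Assumption 2 is used only for the lower bound. Haar functions on $2L_v$ cells of equal measure satisfy it with $M=1$. Throughout, $\alpha\le1/3$. The constant $c$, and those hidden in $\lesssim$ and $\asymp$, depend only on $B$ and $M$. Proofs are in the Appendix.

**Theorem 1.** *Under Assumptions 1 and 2, for every weighted graph, all dictionary sizes, all $s,\rho$, and all $n\ge c\log(1/\alpha)$,*
$$\mathcal R_n\ \lesssim\ \epsilon_n^2\ \lesssim\ \log(1/\alpha)\,\mathcal R_n .$$

At a fixed error level, the significance of the graph is thus a deterministic quantity up to constants: the ratio of the packing number for $W=0$ to that of $G$.

It is not hard to see that packings give lower bounds. The substance of Theorem 1 is that nothing else is harder, although a graph may have very many overlapping smooth regions. This is the content of the next result.

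**Theorem 2.** *Let $a,a'$ be independent draws from a finitely supported law on the signals $a:V\to[0,1]$ with $|\operatorname{supp}a|\le s$ and $\mathcal E(a)\le\rho$. If $\mathbb EK_n(a,a')\le2$, then*
$$\mathbb E\|a\|^2\le1024\,\mathcal R_n .$$

The idea is that two draws from a hard law overlap little. Yet their normalized product is, on average, almost as smooth as they are. The overlaps themselves can therefore serve as patches.

**Corollary 1.** *Let $L_v\equiv L$, $\ell_m=\log(1+mN/s^2)$, and*
$$\mathcal S_n=\max_{1\le m\le s}\ \min\left\{\frac{\rho}{\Lambda(m)},\ \ s,\ \ \frac sn\left(\sqrt{\frac{L\ell_m}{m}}+\frac{\ell_m}{m}\right)\right\},$$
*with $\rho/0=\infty$. Then $\mathcal R_n\lesssim\mathcal S_n$ on every graph. If the weight-preserving automorphisms of $G$ act transitively on $V$, then $\mathcal R_n\asymp\mathcal S_n$.*

**Theorem 3.** *Let $L_v\equiv L$ and let Assumption 1 hold. On every weighted graph, Algorithm 1 is $(n,\alpha)$-reliable at size $\epsilon^2$ whenever*
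$$n\ge c\log(N/\alpha)\qquad\text{and}\qquad\epsilon^2\ge c\log(2N)\log(N/\alpha)\,\mathcal R_n .$$
*Independence across nodes may be replaced by the condition that the stacked vector $(\phi_v(y_{v,t}))_{v\in V}$ has covariance at most $BI$ at every time.*

Algorithm 1 needs neither $s$ nor the pre-change densities.

## 5 Use-cases

We evaluate the packing number analytically, for $L_v\equiv L$.

***No sparsity.*** If $s=N$, then on every graph and for every $\rho$,
$$\mathcal R_n\asymp\min\{N,\sqrt{LN}/n\}.$$
The upper bound is Corollary 1, and a single constant patch gives the lower bound. Smoothness of the amplitude is therefore of no help without sparsity.

In the remaining cases, let $N\ge3$, $s\le N^{1/3}$, $L\ge\log N$ and $n\ge\sqrt{L\log N}$. Put $\epsilon_0^2=s\sqrt{L\log N}/n$, which is the rate for $W=0$. Then
$$\mathcal S_n\asymp\max_{m\le s}\min\{\rho/\Lambda(m),\ \epsilon_0^2/\sqrt m\}.$$

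***Communities.*** For disjoint unit-weight cliques of size $q$, with $2\le q\le s$, we have $\Lambda(m)=(q-m)_+$. Hence
$$\mathcal R_n\asymp\max\{\epsilon_0^2/\sqrt q,\ \min(\rho/q,\epsilon_0^2)\}.$$
The gain is at most of order $\sqrt q$.

***Grids.*** On the $d$-dimensional torus with equal sides, $\Lambda(m)$ is of order $m^{-2/d}$ for $m\le N/2$. Up to constants depending on $d$,
$$\mathcal R_n\asymp\min\big\{\epsilon_0^2,\ \ \rho^{\frac d{d+4}}(\epsilon_0^2)^{\frac4{d+4}},\ \ \rho s^{2/d}\big\}.$$

***Expanders.*** If the degrees are bounded above and $\Lambda(s)$ is bounded below, then $\mathcal R_n$ is of order $\min\{\rho,\epsilon_0^2\}$. Singleton patches give the lower bound. Every admissible change has size at most $\rho/\Lambda(s)$, so here the graph excludes changes without making the remaining ones easier in the worst case.

## 6 Conclusions and further work

For independent heterogeneous streams in the model above, the value of a graph is set by how densely it can be packed with small smooth patches. Three questions remain. Our bounds do not match in their dependence on $\alpha$. We do not know whether the constant-factor rate can be attained in polynomial time. Finally, strongly dependent nodes are not covered.

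## Appendix

### A.1 Preliminaries

We use four elementary facts.

**(F1)** $K_n(f,f')-1$ is a power series in the variables $f_vf'_v$, with non-negative coefficients and no term of degree below 2. Hence, for $\theta\le1$,
$$K_n(\sqrt\theta f,\sqrt\theta f')-1\le\theta^2\big(K_n(f,f')-1\big).$$

**(F2)** $\mathcal R_{n'}\le(n/n')\mathcal R_n$ for $n'\le n$. To see this, multiply each patch by $\sqrt{n'/n}$.

**(F3)** $\mathcal E\big((\sum_jf_j^2)^{1/2}\big)\le\sum_j\mathcal E(f_j)$, by the reverse triangle inequality on each edge.

**(F4)** Every family of patches satisfies
$$\sum_j\pi_j\|f_j\|^2\le\mathcal R_n\Big(1+\frac{\sum_j\pi_j|T_j|}s+\frac{\sum_j\pi_j\mathcal E(f_j)}\rho+\sum_j\pi_j^2(K_n(f_j)-1)\Big).$$
Indeed, dividing all $\pi_j$ by the bracket gives a packing. For a random family, we may take expectations on both sides.

The following lemma turns a random signal into disjoint pieces.

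**Lemma 1.** *Let $\omega\ge0$ be a signal. Let $h\ge0$ be a random signal with finitely many values and $\mathbb Eh_v^2\le\omega_v^2$. Put $Z=h^2/\omega^2$, with $0/0=0$. For $t_0\ge0$, let $(t_i)$ be a Poisson process of rate $1/8$ on $(t_0,\infty)$, marked with independent copies $(h_i,Z_i)$. Then there are random signals $w_i$ with pairwise disjoint supports such that*

*(a) $0\le w_i\le\omega\,\mathbf 1\{t_i<4Z_i\}$;*

*(b) $\mathbb E\sum_iw_{i,v}^2\ge\frac1{16}\,\omega_v^2\,\mathbb E(Z_v-t_0)_+$ for every $v$;*

*(c) $\mathbb E\sum_i\mathcal E(w_i)\le12\,\mathbb E\mathcal E(h)+16\,\mathcal E(\omega)$.*

*Proof.* Let $F_t(h,\omega)=\min\{(2h/\sqrt t-\omega)_+,\ \omega\}$. It vanishes for $t\ge4Z$ and equals $\omega$ for $t\le Z$. Set
$$\tilde w_i=F_{t_i}(h_i,\omega),\qquad w_i=\big(\tilde w_i-\max_{j\ne i}\tilde w_j\big)_+ .$$
Only finitely many of these signals are non-zero. The $w_i$ have disjoint supports and satisfy (a).

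At a node $v$, the number of $j$ with $\tilde w_{j,v}>0$ is Poisson with mean at most $4\mathbb EZ_v/8\le1/2$. By the Mecke formula, the expected number of $i$ with $t_i\le Z_{i,v}$ and $\tilde w_{j,v}=0$ for all $j\ne i$ is at least $\frac18e^{-1/2}\mathbb E(Z_v-t_0)_+$. Each such $i$ has $w_{i,v}=\omega_v$, which gives (b).

For (c), fix an edge $\{u,v\}$ and write $\Delta$ for the difference across it. We may assume that $\omega_u+\omega_v>0$. At most two of the $\Delta w_i$ are non-zero, and $|\Delta w_i|\le2\max_j|\Delta\tilde w_j|$. Therefore
$$\mathbb E\sum_i(\Delta w_i)^2\le8\,\mathbb E\sum_j(\Delta\tilde w_j)^2\le\mathbb E\int_0^\infty(\Delta F_t)^2\,dt .$$
Interpolate $(h,\omega)$ linearly between $u$ and $v$, with parameter $r\in(0,1)$. The corresponding ratio satisfies $Z_r\le\max(Z_u,Z_v)$. For almost every $r$,
$$|\partial_rF_t|\le\frac2{\sqrt t}\,|\Delta h|\,\mathbf 1\{Z_r\le t\le4Z_r\}+|\Delta\omega|\,\mathbf 1\{t\le4Z_r\}.$$
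Using $(\Delta F_t)^2\le\int_0^1(\partial_rF_t)^2dr$ and integrating first in $t$, we get
$$\int_0^\infty(\Delta F_t)^2dt\le8\log4\,(\Delta h)^2+8(Z_u+Z_v)(\Delta\omega)^2 .$$
Take expectations, multiply by $W_{uv}$, and sum over the edges. ∎

### A.2 Proof of Theorem 2

Let $\omega_v=(\mathbb Ea_v^2)^{1/2}$ and $h=aa'/\omega$. Then $\mathbb Eh_v^2=\omega_v^2$ and $\sqrt Z=aa'/\omega^2$. By (F3), $\mathcal E(\omega)\le\rho$.

For an edge $\{u,v\}$, write $\mathbb Ea_ua_v=\gamma\,\omega_u\omega_v$ with $\gamma\in[0,1]$. Then
$$\mathbb E(a_u-a_v)^2=(\omega_u-\omega_v)^2+2\omega_u\omega_v(1-\gamma),$$
$$\mathbb E(h_u-h_v)^2=(\omega_u-\omega_v)^2+2\omega_u\omega_v(1-\gamma^2).$$
Since $1-\gamma^2\le2(1-\gamma)$, we have $\mathbb E\mathcal E(h)\le2\rho$.

Apply Lemma 1 with $t_0=1/4$, and let $(a_i,a'_i)$ be the pair that generates $h_i$. Define
$$\pi_i=\frac1{2\sqrt{t_i}},\qquad f_i^2=\frac{\sqrt{t_i}}2\,w_i^2 .$$
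Then $\pi_i\le1$, and (a) gives
$$f_i^2\le\frac{\sqrt{t_i}}2\,\omega^2\,\mathbf 1\{t_i<4Z_i\}\le a_ia'_i.\tag{2}$$
So $f_i\le1$ and $|T_i|\le s$, and we have a family of patches. We bound the expectation of each term in (F4).

*Size and smoothness.* Since $\pi_if_i^2=w_i^2/4$, parts (b) and (c) give
$$\mathbb E\sum_i\pi_i\|f_i\|^2\ge\frac3{256}\,\mathbb E\|a\|^2,\qquad\mathbb E\sum_i\pi_i\mathcal E(f_i)\le10\rho .$$

*Sparsity.* By (a) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_i\pi_i|T_i|\le\frac18\sum_v\mathbb E\int_0^{4Z_v}\frac{dt}{2\sqrt t}=\frac14\sum_v\frac{(\mathbb Ea_v)^2}{\mathbb Ea_v^2}\le\frac14\sum_v\mathbb P(a_v>0)\le\frac s4 .$$

*Visibility.* Take a monomial of the series in (F1), with exponents $(\kappa_v)$ and total degree $k\ge2$. Let $Z_*=\min_{v:\kappa_v>0}Z_v$. By (2),
$$\mathbb E\sum_i\pi_i^2\prod_vf_{i,v}^{2\kappa_v}\le\frac18\prod_v\omega_v^{2\kappa_v}\ \mathbb E\int_0^{4Z_*}\frac{(\sqrt t/2)^k}{4t}\,dt=\frac{\mathbb EZ_*^{k/2}}{16k}\prod_v\omega_v^{2\kappa_v}\le\frac1{32}\,\mathbb E\prod_v(a_va'_v)^{\kappa_v}.$$
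Summing the series gives
$$\mathbb E\sum_i\pi_i^2(K_n(f_i)-1)\le\frac{\mathbb EK_n(a,a')-1}{32}\le\frac1{32}.$$

Now (F4) yields $\frac3{256}\mathbb E\|a\|^2\le12\,\mathcal R_n$. ∎

### A.3 Proof of Theorem 1: lower bound

Take a packing with $\beta=\sum_j\pi_j\|f_j\|^2>0$. Call a patch *light* if $\|f_j\|^2\le\beta/256$, and *heavy* otherwise. We build a random amplitude $a$ with $\mathbb EK_n(a,a')\le2$ for which the event
$$\Omega=\{|\operatorname{supp}a|\le s,\ \ \mathcal E(a)\le\rho,\ \ \|a\|^2\ge\beta/256\}$$
has probability at least $1/2$.

*Case 1: the light patches contribute at least $\beta/2$.* Switch each of them on independently with probability $\pi_j/8$, and let $a$ be the sum of those switched on. By (1), (F3) and Markov's inequality, each of the first two conditions in $\Omega$ fails with probability at most $1/8$.

The variable $\|a\|^2$ has mean $\mu\ge\beta/16$ and variance at most $\mu\beta/256\le\mu^2/16$. So it falls below $\mu/2$ with probability at most $1/4$. By disjointness,
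$$\mathbb EK_n(a,a')=\prod_{j\text{ light}}\big(1+(\pi_j/8)^2(K_n(f_j)-1)\big)\le2 .$$

*Case 2: the heavy patches contribute at least $\beta/2$.* For these, put $\theta_j=\beta/(256\|f_j\|^2)\le1$ and $A=\sum_j\pi_j/\theta_j\ge128$. Let $a=\sqrt{\theta_j}f_j$ with probability $\pi_j/(A\theta_j)$. Then $\|a\|^2=\beta/256$, $|\operatorname{supp}a|\le s$, and $\mathbb E\mathcal E(a)\le\rho/A$. By (F1) and disjointness, $\mathbb EK_n(a,a')\le1+A^{-2}$.

In either case, condition on $\Omega$. This leaves $\mathbb EK_n\le8$. Then multiply $a$ by $\sqrt\theta$, where $\theta=1/(10M^2)$. By (F1), we now have $\mathbb EK_n\le1.07$.

Take $p_v=1$ and $\tau=n+1$. With independent random signs $\sigma_{v,l}$, let
$$p'_v=1+a_vL_v^{-1/2}\sum_l\sigma_{v,l}\phi_{v,l}.$$
By Assumption 2, $0\le p'_v\le2$. This is an $(s,\rho)$-change with amplitude $a$ and size at least $\theta\beta/256$.

Let $\bar\sigma_v$ be independent means of $L_v$ random signs. Up to time $2n$, the chi-square divergence of this mixture from the no-change law satisfies
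$$1+\chi^2=\mathbb E\prod_v(1+a_va'_v\bar\sigma_v)^n\le\mathbb E\prod_ve^{na_va'_v\bar\sigma_v}=\mathbb EK_n(a,a')\le1.07 .$$
The total variation distance is thus below $1/3$, whereas a reliable detector needs at least $1-2\alpha\ge1/3$. Hence $\epsilon_n^2\ge\mathcal R_n/(2560M^2)$. ∎

### A.4 Proof of Theorem 1: upper bound

Here and in A.6, we write $\delta$ and $a$ for $\delta/\sqrt{2B}$ and $a/\sqrt{2B}$, and put $\beta=\epsilon^2/(2B)$. A difference vector has covariance at most $I$. Its mean is $0$ before the change and $\delta$ across it. By Bessel's inequality and $\int(p'_v-p_v)^2d\mu_v\le2B$, the amplitudes to be detected lie in the compact set
$$\mathcal A=\{a\in[0,1]^V:\ |\operatorname{supp}a|\le s,\ \mathcal E(a)\le\rho,\ \|a\|^2\ge\beta\}.$$
We may assume that $\mathcal A$ is non-empty.

**Lemma 2.** *Let $U$ be a coordinate of a uniform unit vector in $\mathbb R^L$. For $x\in[0,1]$ and every integer $q\ge1$,*
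$$\cosh(qx/L)^L\le\mathbb E(1+xU)^{6q}.$$

*Proof.* The left side is $\mathbb E\cosh(qx\bar\sigma)$, where $\bar\sigma$ is the mean of $L$ random signs. We have
$$\mathbb E\bar\sigma^{2j}\le\min\Big\{1,\frac{(2j-1)!!}{L^j}\Big\},\qquad\mathbb EU^{2j}=\frac{(2j-1)!!}{L(L+2)\cdots(L+2j-2)}\ge\frac{(2j-1)!!}{(3\max(L,j))^j}.$$
Since $(2j-1)!!\ge(j/e)^j$, it follows that $\mathbb E\bar\sigma^{2j}\le9^j\,\mathbb EU^{2j}$. So the left side is at most $\mathbb E\cosh(3qxU)$.

For $z\in[0,1]$, we have $(1+z)^2\ge e^z$ and $(1+z)^2+(1-z)^2\ge e^z+e^{-z}$. Weak majorization, applied to the increasing convex function $t\mapsto t^{3q}$, gives $(1+z)^{6q}+(1-z)^{6q}\ge2\cosh(3qz)$. The symmetry of $U$ concludes the proof. ∎

**Lemma 3.** *Let $\nu$ be a compactly supported probability on a product $H_1\times\dots\times H_J$ of Euclidean spaces. Let $\xi_i,\xi'_i\in H_i$ be $2J$ independent random vectors, with mean $\delta_i$ and covariance at most $I/3$. Define linear maps on $\mathbb R\oplus H_i$ by*
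$$A_i(z,\theta)=\Big(\frac{z+\langle\theta,\xi_i\rangle}{\sqrt2},\ \frac{z+\langle\theta,\xi'_i\rangle}{\sqrt2},\ \sqrt{\tfrac23}\,\theta\Big),$$
*and put*
$$\Psi=\int\bigotimes_i(1,\theta_i)\,d\nu,\qquad R=\Big\|\Big(\bigotimes_iA_i\Big)\Psi\Big\|^2,\qquad F=\int\prod_i(1+\langle\theta_i,\delta_i\rangle)\,d\nu .$$
*If all $\delta_i=0$, then $\mathbb ER\le\|\Psi\|^2$. If $F\ne0$, then $\mathbb E[1/R]\le1/F^2$.*

*Proof.* When $\delta_i=0$, we have $0\preceq\mathbb EA_i^\top A_i\preceq I$. The first claim follows by independence.

For the second, let $R_j$ be defined like $R$, with $A_i$ replaced by $(z,\theta)\mapsto z+\langle\theta,\delta_i\rangle$ for $i>j$. Then $R_0=F^2$ and $R_J=R$. We show that $1/R_j$ is a supermartingale.

Condition on the first $j-1$ pairs, and apply to $\Psi$ all the maps except the $j$-th. This gives a vector $z$ and a linear map $\Theta$ on $H_j$. With $x=z+\Theta\delta_j$,
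$$R_{j-1}=\|x\|^2,\qquad R_j=\tfrac12\|z+\Theta\xi_j\|^2+\tfrac12\|z+\Theta\xi'_j\|^2+\tfrac23\|\Theta\|_{\rm F}^2 .$$
By induction $x\ne0$. If $\Theta=0$, then $R_j=R_{j-1}$.

Otherwise, let $X=\langle x,\Theta(\xi_j-\delta_j)\rangle/\|x\|^2$, and define $X'$ likewise. These variables are independent and centered, with variance at most $\eta=\|\Theta\|_{\rm F}^2/(3\|x\|^2)$. Projecting on $x$ gives $R_j\ge R_{j-1}Q$, where
$$Q=\tfrac12(1+X)^2+\tfrac12(1+X')^2+2\eta .$$
Apply the Cauchy–Schwarz inequality to the identity
$$1+2\eta=\tfrac12(1+X)(1-X')+\tfrac12(1+X')(1-X)+(XX'+2\eta).$$
It yields
$$\frac{(1+2\eta)^2}Q\le\tfrac12(1-X')^2+\tfrac12(1-X)^2+\frac{(XX'+2\eta)^2}{2\eta}.$$
The right side has mean at most $1+\frac72\eta\le(1+2\eta)^2$. Hence $\mathbb E[1/Q]\le1$. ∎

We now build the test. Let $k=\lceil\log_2(3/\alpha^2)\rceil$ and $n'=\lfloor b/(36k)\rfloor\ge1$, and suppose that $\beta>1024\,\mathcal R_{n'}$. Define
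$$H(a,a')=\prod_v\mathbb E(1+a_va'_vU_v)^{6kn'},$$
where $U_v$ is as in Lemma 2, in dimension $L_v$. By Lemma 2 and the convexity of $\log\cosh$,
$$H\ge K_{kn'}\ge K_{n'}^{\,k}.$$

Since $H$ is a polynomial, Carathéodory's theorem gives a finitely supported law $\Pi$ on $\mathcal A$ that minimizes $\iint H\,d\Pi\,d\Pi$. Call the minimum $\mathcal H$. Theorem 2 gives $\iint K_{n'}\,d\Pi\,d\Pi>2$, so $\mathcal H\ge2^k$ by Jensen's inequality. Mixing $\Pi$ with a point mass cannot lower the minimum, so
$$\int H(a,a')\,d\Pi(a')\ge\mathcal H\qquad\text{for every }a\in\mathcal A.\tag{3}$$

Apply Lemma 3 with $6kn'$ indices per node. For each index, $\xi_i$ and $\xi'_i$ are each the mean of three fresh difference vectors of that node. Under $\nu$, all indices of node $v$ share the vector $\theta_v=a'_ve_v$, where $a'\sim\Pi$ and the $e_v$ are independent uniform unit vectors.

By rotation invariance, $\|\Psi\|^2=\mathcal H$, and $F$ is the left side of (3) whatever the directions of the $\delta_v$. Raise an alarm when $R\ge3\mathcal H/\alpha$. By Markov's inequality, the level is at most $\alpha/3$, and the probability of a miss is at most
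$$\frac{3\mathcal H}\alpha\,\mathbb E[1/R]\le\frac3{\alpha\mathcal H}\le\alpha .$$
Thus $\epsilon_n^2\le2048B\,\mathcal R_{n'}$, and (F2) completes the proof. ∎

### A.5 Proof of Corollary 1

Let $\Phi(x)=\cosh(nx/L)^L$, and let $x(m,y)>0$ solve $\Phi(x)^m=1+y$. Since $\log\cosh z\asymp\min(z,z^2)$,
$$x(m,y)\asymp\frac1n\Big(\sqrt{\frac{L\log(1+y)}m}+\frac{\log(1+y)}m\Big).\tag{4}$$

**Lemma 4.** *Let $L_v\equiv L$. Let $h\ge0$ be a random signal with finitely many values, such that $|\operatorname{supp}h|\le m\le s$ and $\mathbb Eh_v^2\le1$ for all $v$. Suppose that $\mathcal V=\mathbb E\|h\|^2>0$ and $\mathbb E\mathcal E(h)\le\eta\mathcal V$. Then, with $\bar s=\min(s,\mathcal V)$,*
$$\mathcal R_n\gtrsim\min\{\rho/\eta,\ \ \bar s,\ \ \bar s\,x(m,m\mathcal V/\bar s^2)\}.$$

*Proof.* Write the minimum as $\bar sx$. Apply Lemma 1 with $\omega\equiv1$ and $t_0=0$, and set $f_i=\sqrt x\,w_i$ and $\pi_i=\bar s/\mathcal V$. By (a), $|T_i|\le m$ and $\mathbb E\sum_i|T_i|\le\mathcal V/2$. By convexity in the exponent,
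$$K_n(f_i)-1\le\Phi(x)^{|T_i|}-1\le\frac{|T_i|}m\big(\Phi(x)^m-1\big)\le\frac{|T_i|\,\mathcal V}{\bar s^2}.$$
Together with (c), this bounds the mean of the bracket in (F4) by $1+\frac12+12+\frac12$. By (b), the left side of (F4) has mean at least $\bar sx/16$. ∎

*Lower bound.* Fix $m\le s$, and let $f\ge0$ attain $\Lambda(m)$ with $\|f\|=1$. Let $h$ be $\sqrt Nf$ composed with a uniformly random automorphism. Transitivity gives $\mathbb Eh_v^2=1$, so $\mathcal V=N$. Lemma 4 and (4) give $\mathcal R_n\gtrsim\mathcal S_n$.

*Upper bound.* Take a packing of value $\beta>0$. By (1), $\beta\le s$. Discard the zero patches and those with $\mathcal E(f_j)>2\rho\|f_j\|^2/\beta$. The remaining ones contribute at least $\beta/2$. Let $m$ be the smallest support size among them. Then $m\le s$ and $\beta\le2\rho/\Lambda(m)$.

Put $x_j=\|f_j\|^2/|T_j|$ and $x_*=x(m,mN/s^2)$. The patches with $x_j\le x_*$ contribute at most $sx_*$. For the others, Jensen's inequality, Bernoulli's inequality and (F1) give in turn
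$$K_n(f_j)-1\ge\Phi(x_j)^{|T_j|}-1\ge\frac{|T_j|}m\big(\Phi(x_j)^m-1\big)\ge|T_j|\,\frac{x_j^2}{x_*^2}\,\frac N{s^2}.$$
By (1), these patches satisfy $\sum_j\pi_j^2|T_j|x_j^2\le s^2x_*^2/N$. Since $\sum_j|T_j|\le N$, the Cauchy–Schwarz inequality bounds their contribution by $sx_*$. Hence $\beta\le4sx_*$, and (4) gives $\beta\lesssim\mathcal S_n$. ∎

### A.6 Proof of Theorem 3

The matrix $P$ is symmetric, non-negative and stochastic. Hence $1\le m_v\le N$ and $\|\psi^{(v)}\|_1=m_v$. There are at most $2N$ templates, each with $0\le\psi\le1$ and $\|\psi\|_1\ge1$.

*Step 1: errors.* Put $\mu_\psi=\sum_v\psi_va_v^2$ and $\sigma_\psi=\sqrt{L\|\psi\|_1}/n'$. The stacked vectors $\xi,\xi'$ are independent, with covariance at most $I/n'$. This also holds under the weaker covariance condition of the theorem. So $S_\psi$ has mean $\mu_\psi$ and variance at most
$$2\mu_\psi/n'+\sigma_\psi^2\le2\mu_\psi\sigma_\psi+\sigma_\psi^2 .$$
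By Chebyshev's inequality, a batch has $S_\psi\ge2\sigma_\psi$ with probability at most $1/4$ when there is no change. That probability is at least $3/4$ when $\mu_\psi\ge16\sigma_\psi$. By Hoeffding's inequality, each majority errs with probability at most $e^{-k/8}\le\alpha/(6N)$.

The test therefore has level $\alpha/3$, and it has power $1-\alpha$ unless
$$\mu_\psi<16\sigma_\psi\quad\text{for all templates }\psi.\tag{5}$$
It remains to show that, for $a\in\mathcal A$, (5) implies $\beta\lesssim\log(2N)\,\mathcal R_{n'}$. By (F2), this contradicts the hypothesis when $c$ is large.

*Step 2: one scale carries the change.* Since $I-P\preceq\lambda\mathcal L$ and $\lambda=\beta/(128\rho)$,
$$\sum_{v,u}P_{vu}(a_v-a_u)^2=2a^\top(I-P)a\le\beta/64 .$$
Call $v\in\operatorname{supp}a$ *good* if $\sum_{u:a_u<a_v/2}P_{vu}\le1/8$. Every other $v$ in the support contributes at least $a_v^2/32$ to the sum above. So the good nodes carry at least $\beta/2$ of $\|a\|^2$. For some $m$, the set $A$ of good nodes in $U_m$ then satisfies
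$$\beta_A:=\sum_{v\in A}a_v^2\gtrsim\beta/\log(2N).$$

For good $v$, the template $\psi^{(v)}$ puts weight at least $(\frac12-\frac18)/\vartheta_v=\frac34m_v$ on $\{u:a_u\ge a_v/2\}$. Hence $\mu_{\psi^{(v)}}\ge\frac3{16}m_va_v^2$. By (5),
$$a_v^2\le121x_0\ \text{ for }v\in A,\qquad\text{where } x_0=\min\{1,\sqrt{L/m}/n'\}.$$
Using (5) also for the indicator of $U_m$, we get
$$\beta_A\lesssim\min\big\{x_0\min(s,|U_m|),\ \ \sqrt{L|U_m|}/n'\big\}.\tag{6}$$

*Step 3: the case $2m>s$.* Take the single patch $f=\min(a,\sqrt{x_0})$, with $\pi=1$. It satisfies $\mathcal E(f)\le\rho$, $\|f\|^2\ge\beta_A/121$, and $\log K_{n'}(f)\le s/(2m)<1$. By (F4), $\mathcal R_{n'}\gtrsim\beta_A$.

*Step 4: the case $2m\le s$.* For $v\in U_m$, let $q=P_{v\cdot}$ and
$$f^{(v)}=\big(\sqrt q-\sqrt{\vartheta_v/2}\big)_+ .$$
By the definition of $\vartheta_v$, the support of $f^{(v)}$ has at most $1/\vartheta_v\le2m$ nodes. The set $\{q>\vartheta_v\}$ has $q$-mass at least $1/2$, so $\|f^{(v)}\|^2\ge\frac12(1-2^{-1/2})^2\ge1/24$.

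The vector $q$ is positive on the connected component of $v$ and zero elsewhere. It solves $\lambda\mathcal Lq=\mathbf 1_{\{v\}}-q$. On that component, use $4(\sqrt x-\sqrt y)^2\le(x-y)\log(x/y)$ to get
$$4\lambda\,\mathcal E(f^{(v)})\le4\lambda\,\mathcal E(\sqrt q)\le\langle\lambda\mathcal Lq,\log q\rangle=\log q_v-\sum_uq_u\log q_u\le\log N .$$

Let $h=\sqrt{|U_m|}\,f^{(v)}$, with $v$ uniform in $U_m$. Then $\mathbb Eh_u^2\le\sum_vP_{vu}=1$, $\mathcal V\ge|U_m|/24$, and $\mathbb E\mathcal E(h)\le(6\log N/\lambda)\mathcal V$. Apply Lemma 4 with $n'$ and $2m$ in place of $n$ and $m$. Together with (4) and (6), it gives
$$\mathcal R_{n'}\gtrsim\min\Big\{\frac{\rho\lambda}{\log N},\ \ \bar s,\ \ \frac{\bar s\sqrt{L/m}}{n'},\ \ \frac{\sqrt{L\mathcal V}}{n'}\Big\}\gtrsim\min\Big\{\frac\beta{\log N},\ \beta_A\Big\}.$$

In both cases, $\beta\lesssim\log(2N)\,\mathcal R_{n'}$. ∎
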